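# Beyond Nonuniformity: The Role of Circulation in the Implicit Bias of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) was long thought to seek flat minima. Recent works argue that it seeks minima of low nonuniformity, that is, low gradient variance. We determine when this is true for small-step SGD on a manifold of minima. The drift of SGD is exactly the negative gradient of nonuniformity plus an explicit *circulation force*. Among minima with identical Hessian spectra, this force can produce any bounded smooth drift. It also acts in standard models: for almost every sufficiently large training set, a multi-output linear network of any depth never comes to rest. For two layers and high-dimensional inputs, we solve the dynamics globally. The hidden layer rotates forever, and its shape converges to the solution of a monotone matrix equation. With $m$ outputs, the resulting nonuniformity exceeds the minimum by a factor of at most $O(\sqrt{\log m})$, and this is tight up to $\log\log m$.

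## 1 Introduction

The minima of an overparameterized model form a manifold, along which SGD slowly drifts. With isotropic label noise, this drift decreases the trace of the Hessian (Blanc et al. 2020; Li, Wang, and Arora 2022).

A competing account puts the gradient covariance $C$ in place of the Hessian. Zhou et al. (2026) measure nonuniformity by $\operatorname{Tr}C$ and report that stochastic optimizers favor the less nonuniform of two equally sharp minima. Smith et al. (2021) obtain $\operatorname{Tr}C$ as an implicit penalty for one shuffled epoch. Ziyin et al. (2024) show that SGD balances gradient noise along symmetry directions. Xu et al. (2026) take minimization of $\operatorname{Tr}C$ as an ansatz for deep linear networks, and deduce that anisotropic label noise makes the solution arbitrarily sharp. It has remained open whether SGD reaches these minimizers.

Non-gradient motion of SGD has been noticed before. Chaudhari and Soatto (2018) discuss limit cycles, and Li, Wang, and Arora (2022) design a noise that drives SGD around a circle. Pashakhanloo and Koulakov (2023) study diffusive rotation of hidden layers. The preprint arXiv:2612.13660 invokes a non-conservative mini-batch holonomy in its analysis of large steps.

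We start from the limit theorem of Li, Wang, and Arora (2022). Our contributions are the following.

- We split the drift into nonuniformity descent and circulation, and characterize when circulation vanishes (Theorems 1 and 2). In general, sharpness and nonuniformity together place no restriction on the drift (Theorem 3).
- In the linear model of Xu et al. (2026), the drift has a rest point if and only if the signal and noise covariances commute. For almost every training set it has none (Theorems 4 and 5).
- For two layers we identify the true limit and prove global convergence to it. We find the worst-case excess nonuniformity up to $\log\log m$, and show that the predicted divergence of sharpness generically does not occur (Theorems 6 and 7).

## 2 Preliminaries

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, $\|\cdot\|_*$ for the nuclear norm, and $E^+$ for the pseudoinverse. Put
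$$\mathcal L_N(X)=NX+XN,\qquad \operatorname{Fid}(S,Y)=\operatorname{Tr}(Y^{1/2}SY^{1/2})^{1/2}.$$
The symbol $\lesssim$ hides a universal constant.

### 2.2 Stochastic Gradient Descent

Let $f:\mathbb R^p\to\mathbb R^q$ collect the outputs on which the losses depend, so that $\ell_z(\theta)=\varphi_z(f(\theta))$. SGD is
$$\theta_{k+1}=\theta_k-\eta\nabla\ell_{z_k}(\theta_k),$$
where the $z_k$ are independent and uniform on a finite set of examples or mini-batches. Let $L=\mathbb E\,\ell_z$.

**Assumption 1.** *The maps $f$ and $\varphi_z$ are smooth, and $\mathbb E\varphi_z$ has a minimizer $y^*$ with Hessian $A\succ0$.*

Let $J$ be the Jacobian of $f$, let $K=JJ^\top$, and let $B=\operatorname{Cov}(\nabla\varphi_z(y^*))$. The set $\mathcal M=\{\theta:f(\theta)=y^*,\ K\succ0\}$ is a manifold of minima. On it, the Hessian and the gradient covariance are
$$H=J^\top AJ,\qquad C=J^\top BJ.$$
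We call $\operatorname{Tr}C$ the *nonuniformity*. Let $\Pi$ project onto the tangent space $\ker J$, and write $\nabla_{\mathcal M}=\Pi\nabla$.

### 2.3 The Slow Dynamics

Since $\operatorname{range}C\subseteq\operatorname{range}H$, the known limiting diffusion of SGD reduces to an ODE.

**Proposition 1** (Li, Wang, and Arora 2022). *Consider*
$$\dot\theta=v(\theta):=-\tfrac12\Pi\,\nabla^3L(\theta)\big[\mathcal L_H^{-1}(C)\big],\tag{1}$$
*where the inverse is taken on $\operatorname{range}H$. Suppose that the solution from $\theta_0\in\mathcal M$ exists in $\mathcal M$ for all time. Then for each $t>0$, the iterate $\theta_{\lfloor t/\eta^2\rfloor}$ converges in probability to $\theta(t)$ as $\eta\to0$.*

We call $v$ the *drift*, and its zeros *rest points*.

## 3 Nonuniformity and Circulation

### 3.1 The Decomposition of the Drift

**Definition 1.** *Let $\Psi$ solve $AK\Psi+\Psi KA=B$. Put $Z=AK\Psi$ and $\mathcal A=(Z-Z^\top)/2$. The circulation force is*
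$$\mathcal F=\Pi\sum_{i<k}\mathcal A_{ik}[\nabla f_i,\nabla f_k],$$
*where $[\nabla f_i,\nabla f_k]=\nabla^2f_k\nabla f_i-\nabla^2f_i\nabla f_k$ is the Lie bracket.*

**Theorem 1.** *Under Assumption 1,*
$$v=-\tfrac14\nabla_{\mathcal M}\operatorname{Tr}C+\mathcal F.\tag{2}$$

**Remark 1.** The matrix $\mathcal A$ measures the signed area swept out by the fast fluctuations of SGD. Lie brackets turn area into displacement, as in geometric control. If $B\propto A$, then $\mathcal A=0$ and $C\propto H$, which recovers the known preference for flat minima.

**Theorem 2.** *Let $\theta\in\mathcal M$.*

*(a) $\mathcal A=0$ if and only if $HC=CH$.*

*(b) If $Q$ is a conservation law, meaning $\langle\nabla Q,\nabla f_i\rangle\equiv0$ for all $i$, then $\langle\mathcal F,\nabla Q\rangle=0$.*

*(c) Suppose the nonzero eigenvalues of $H$ are simple. If all the brackets are normal to $\mathcal M$, then $\mathcal F=0$ for every $B$. Otherwise $\mathcal F\ne0$ for every $B$ outside a proper linear subspace.*

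Both proofs are in Appendix A.1. For quadratic $Q$, part (b) recovers the Noether flow of Ziyin et al. (2024).

**Example 1.** In a diagonal linear network of any depth, $f_i=\sum_jx_{ij}g_j$, where the $g_j$ use disjoint parameters. All brackets vanish, so SGD descends nonuniformity under every noise. By (b), the same holds whenever the tangent space is spanned by neuron rescalings.

### 3.2 Minima of Equal Sharpness

**Theorem 3.** *Let $\nu:\mathbb R^k\to\mathbb R$ and $u:\mathbb R^k\to\mathbb R^k$ be smooth and bounded. There is a least-squares problem whose set of minimizers is $\mathcal M=\mathbb R^k\times\{0\}$, on which the spectrum of $H$ is constant, $\operatorname{Tr}C=\nu+\mathrm{const}$, and $v=u$.*

The proof is in Appendix A.2. Taking $u=\nabla\nu$ makes SGD increase nonuniformity among equally sharp minima.

## 4 Circulation in Linear Networks

### 4.1 The Absence of Rest Points

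**Model.** Let $f(\theta)=W_D\cdots W_1\in\mathbb R^{m\times d}$, with depth $D\ge2$ and hidden widths at least $m$. The loss is $\frac12\|f(\theta)x-y\|^2$. The labels are $y=Vx+\varepsilon$, where $V$ has rank $m$ and $\mathbb E xx^\top=\Sigma_x\succ0$. The noise $\varepsilon$ is centered, independent of $x$, and has covariance $\Sigma\succ0$. Put $M=V\Sigma_xV^\top$.

**Theorem 4.** *If $\Sigma M=M\Sigma$, every minimizer of $\operatorname{Tr}C$ on $\mathcal M$ is a rest point. Otherwise there is no rest point, and no solution of (1) converges.*

The next result needs no model for the labels.

**Theorem 5.** *Let $d>m\ge2$ and $n\ge2md$. For Lebesgue-almost every training set $(x_i,y_i)_{i\le n}$, the drift of single-example SGD on this network has no rest point.*

The proofs are in Appendices A.3 and A.4.

### 4.2 The Long-Time Limit

Now let $f=UW$ have hidden width $m$, and let $\Sigma_x=I$. Scaling $\Sigma$ only scales time, so we take $\operatorname{Tr}\Sigma=1$. With $N=d^{-1/2}(UU^\top)^{-1}$,
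$$\operatorname{Tr}C=\sqrt d\,\operatorname{Tr}(\Sigma N^{-1}+MN),\qquad \operatorname{Tr}H=\sqrt d\,\operatorname{Tr}(N^{-1}+mMN).\tag{3}$$
The minimum of $\operatorname{Tr}C$ is $2\sqrt d\operatorname{Fid}(\Sigma,M)$, attained where $NMN=\Sigma$. SGD solves a different equation.

**Theorem 6.** *Fix $\Sigma,M\succ0$. The system*
$$NX+XN=\Sigma,\qquad M^{-1}X+XM^{-1}=N\tag{4}$$
*has exactly one solution $(N_*,X_*)$ with $N_*\succ0$. For all sufficiently large $d$, every solution of (1) exists for all time and satisfies*
$$N(t)\to N_d,\qquad U(t)-U_\infty e^{t\Omega}\to0$$
*for some invertible $U_\infty$ and antisymmetric $\Omega$. The limit $N_d$ is independent of the initialization, and $N_d\to N_*$ as $d\to\infty$. Moreover, $\Omega=0$ if and only if $\Sigma M=M\Sigma$.*

The proof is in Appendix A.5.

**Remark 2.** The rotation can affect test predictions. Train a second, noiseless task $U'W'$ alongside the first. Its weights do not drift, so in the noncommuting case the cross-task predictor $U(t)W'$ oscillates forever.

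### 4.3 The Cost of Circulation

Define the approximation ratio of SGD by
$$R(\Sigma,M)=\lim_{d\to\infty}\lim_{t\to\infty}\frac{\operatorname{Tr}C(\theta(t))}{\min_{\mathcal M}\operatorname{Tr}C}.$$

**Theorem 7.** *(a) $R(\Sigma,M)=1$ if and only if $\Sigma M=M\Sigma$.*

*(b) For all sufficiently large $m$,*
$$\frac{\sqrt{\log m}}{\log\log m}\ \lesssim\ \sup_{\Sigma,M}R(\Sigma,M)\ \lesssim\ \sqrt{\log m}.$$

*(c) Fix $M$, and let $\Sigma$ tend to a singular matrix whose kernel contains no eigenvector of $M$. Then $\operatorname{Tr}H/\sqrt d$ diverges at the minimizer of nonuniformity, but stays bounded at $N_*$.*

The proof is in Appendices A.6–A.8.

**Remark 3.** The upper bound involves no condition number. Nonuniformity is therefore a good approximate objective for SGD in this model, although no constant-factor guarantee holds. By (c), its minimizer can still misjudge the sharpness of SGD by an unbounded factor, already for $m=2$.

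## 5 Discussion and Conclusion

Nonuniformity accounts for the symmetric part of the drift of SGD. The remaining part can reverse its descent or prevent convergence.

**Scope.** Our results concern independent sampling, vanishing steps, and gradient noise that persists at the minima. They do not cover reshuffling, or the large-step escape from isolated minima in the toy example of Zhou et al. (2026).

**Open problems.** Theorems 6 and 7 assume two layers and large input dimension. We do not know the approximation ratio at greater depth, or whether the factor $\log\log m$ can be removed.

## References

Blanc, G.; Gupta, N.; Valiant, G.; and Valiant, P. 2020. Implicit Regularization for Deep Neural Networks Driven by an Ornstein-Uhlenbeck Like Process. In *COLT*.

Chaudhari, P.; and Soatto, S. 2018. Stochastic Gradient Descent Performs Variational Inference, Converges to Limit Cycles for Deep Networks. In *ICLR*.

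Kwapień, S.; and Pełczyński, A. 1970. The Main Triangle Projection in Matrix Spaces and Its Applications. *Studia Math.*, 34.

Li, Z.; Wang, T.; and Arora, S. 2022. What Happens after SGD Reaches Zero Loss? A Mathematical Framework. In *ICLR*.

Pashakhanloo, F.; and Koulakov, A. 2023. Stochastic Gradient Descent-Induced Drift of Representation in a Two-Layer Neural Network. In *ICML*.

Shida, M.; Shindoh, S.; and Kojima, M. 1998. Existence and Uniqueness of Search Directions in Interior-Point Algorithms for the SDP and the Monotone SDLCP. *SIAM J. Optim.*, 8.

Smith, S. L.; Dherin, B.; Barrett, D. G. T.; and De, S. 2021. On the Origin of Implicit Regularization in Stochastic Gradient Descent. In *ICLR*.

Sz.-Nagy, B.; and Foias, C. 1970. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland.

Why Does Deep Learning Generalize? Coherent Fitting. 2026. arXiv:2612.13660.

Xu, Y.; Beneventano, P.; Chuang, I.; and Ziyin, L. 2026. Does SGD Seek Flatness or Sharpness? An Exactly Solvable Model. arXiv:2602.05065.

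Zhou, Y.; Wu, P.; Wang, L.; Fu, Z.; and Yang, F. 2026. Beyond Sharpness: The Role of Nonuniformity in Generalization.

Ziyin, L.; Wang, M.; Li, H.; and Wu, L. 2024. Parameter Symmetry and Noise Equilibrium of Stochastic Gradient Descent. In *NeurIPS*.

## A Appendix

### A.1 Proofs of Theorems 1 and 2

Substitution shows that $\mathcal L_H^{-1}(C)=J^\top\Psi J$. Differentiating $H=J^\top AJ$ along a tangent vector $u$ gives
$$\langle v,u\rangle=-\tfrac12\langle\partial_uH,J^\top\Psi J\rangle=-\sum_{i,k}Z_{ik}\,u^\top\nabla^2f_i\nabla f_k.\tag{5}$$
We have $Z=B/2+\mathcal A$ and $\partial_u\operatorname{Tr}C=2\sum_{i,k}B_{ik}u^\top\nabla^2f_i\nabla f_k$. This proves (2).

In an eigenbasis of $H$ on its range, $2J^\top\mathcal AJ$ has entries $C_{ik}(\lambda_i-\lambda_k)/(\lambda_i+\lambda_k)$. This proves (a). For simple eigenvalues it also shows that the linear map $B\mapsto\mathcal A$ is onto the antisymmetric matrices, which proves (c). For (b), $\nabla Q$ is tangent, and the bracket of two fields that annihilate $Q$ also annihilates $Q$. ∎

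### A.2 Proof of Theorem 3

Let $O_\alpha$ be the planar rotation by $\alpha$, and let $\Lambda=\operatorname{diag}(\sqrt3,1)$. A *block* has its own parameter $w\in\mathbb R^2$, output $O_{\psi(x)}\Lambda O_{\phi(x)}w$, and label $(\pm\sigma,0)$ with an independent uniform sign. All blocks share $x\in\mathbb R^k$.

The squared loss is minimal exactly when every $w$ is zero. There a block has Hessian $O_\phi^\top\Lambda^2O_\phi$, with eigenvalues $3$ and $1$, and contributes $\sigma^2(2+\cos2\psi)$ to $\operatorname{Tr}C$.

In the eigenbasis of this Hessian, $\partial H$ has zero diagonal and off-diagonal entries $-2\,\partial\phi$. The off-diagonal entries of $\mathcal L_H^{-1}(C)$ are $-\sqrt3\sigma^2\sin(2\psi)/8$. By (1), the block contributes the drift
$$-\tfrac{\sqrt3}{4}\sigma^2\sin(2\psi)\nabla\phi.$$

Take $\sigma$ large. Use one block with $\phi=0$ and $2\psi=\arccos(\nu/\sigma^2)$. For each $j\le k$, use two blocks with $\phi=-x_j$ and $2\psi\in\{\alpha_j,\pi-\alpha_j\}$, where $\alpha_j=\arcsin(2u_j/(\sqrt3\sigma^2))$. This pair contributes drift $u_je_j$ and constant nonuniformity $4\sigma^2$. ∎

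### A.3 Proof of Theorem 4

Put $E_l=W_D\cdots W_{l+1}$, $F_l=W_l\cdots W_1$, $P_l=E_lE_l^\top$ and $R_l=F_l^\top F_l$, with $E_D=I$ and $F_0=I$. On $\{f=V\}$ every $E_l$ has full row rank, and
$$K=\sum_{l=1}^DP_l\otimes R_{l-1}\succ0,\qquad A=I\otimes\Sigma_x,\qquad B=\Sigma\otimes\Sigma_x.$$
So $\mathcal M$ is closed, and the limit of a convergent solution is a rest point. Also $\operatorname{Tr}C=\sum_la_lb_{l-1}$, where $a_l=\operatorname{Tr}\Sigma P_l$ and $b_l=\operatorname{Tr}\Sigma_xR_l$.

**Balance.** The map $(W_l,W_{l+1})\mapsto(e^{tX}W_l,W_{l+1}e^{-tX})$ preserves $f$. For symmetric $X$, its generator is the gradient of a conservation law. Call a point *balanced* if $\operatorname{Tr}C$ is stationary in all these directions. Minimizers of $\operatorname{Tr}C$ are balanced, and so are rest points, by Theorem 2(b). Balance reads
$$b_{l-1}E_l^\top\Sigma E_l=a_{l+1}F_l\Sigma_xF_l^\top\qquad(1\le l<D).$$
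Multiplying by $E_l$ and $E_l^\top$ gives $P_l\Sigma P_l\propto M$. Hence $P_l=\alpha_lP$ with $\alpha_l>0$, where $P\succ0$ is the unique solution of $P\Sigma P=M$.

**Area.** At a balanced point, choose output coordinates with $P=\operatorname{diag}(p_a)$. Put $G=\sum_{l<D}\alpha_lR_{l-1}\succ0$ and $K_a=\Sigma_x^{1/2}(p_aG+R_{D-1})\Sigma_x^{1/2}$. The $d\times d$ blocks of $\mathcal A$ are
$$\mathcal A_{ab}=\tfrac12\Sigma_{ab}\,\Sigma_x^{1/2}(K_a\Psi'-\Psi'K_b)\Sigma_x^{1/2},\qquad\text{where } K_a\Psi'+\Psi'K_b=I.$$
If $p_a=p_b$, this block vanishes. Otherwise let $(\lambda_i,u_i)$ and $(\mu_j,w_j)$ be the eigenpairs of $K_a$ and $K_b$. Since $K_a-K_b=(p_a-p_b)\Sigma_x^{1/2}G\Sigma_x^{1/2}$,
$$\langle\mathcal A_{ab},G\rangle=\frac{\Sigma_{ab}}{2(p_a-p_b)}\sum_{i,j}\langle u_i,w_j\rangle^2\frac{(\lambda_i-\mu_j)^2}{\lambda_i+\mu_j}.\tag{6}$$
The sum is positive because $K_a\ne K_b$.

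If $\Sigma$ commutes with $M$, it commutes with $P$. Then $\mathcal A=0$, which proves the first claim.

**Torque.** Take antisymmetric $\Omega_l$ with $\Omega_0=\Omega_D=0$, and set $(\mathcal O\theta)_l=\Omega_lW_l-W_l\Omega_{l-1}$. The maps $e^{t\mathcal O}$ are isometries that preserve $f$, so $\nabla^2f_{ai}\,\mathcal O\theta=\mathcal O\nabla f_{ai}$. By (5),
$$\langle v,\mathcal O\theta\rangle=-\sum_{l,a,b}\Big\langle\mathcal A_{ab},\ (E_l\Omega_lE_l^\top)_{ba}R_{l-1}-(P_l)_{ab}F_{l-1}^\top\Omega_{l-1}F_{l-1}\Big\rangle.\tag{7}$$
At a balanced point the second term vanishes, because $P_l$ is diagonal and $\mathcal A_{aa}=0$.

Choose $\Omega_l=\alpha_lE_l^+\Xi(E_l^+)^\top$ with $\Xi$ antisymmetric. Then (7) equals $-\sum_{a,b}\Xi_{ba}\langle\mathcal A_{ab},G\rangle$. At a rest point this is zero for every $\Xi$. By (6), $\Sigma_{ab}=0$ whenever $p_a\ne p_b$. So $\Sigma$ commutes with $P$, and hence with $M=P\Sigma P$. ∎

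### A.4 Proof of Theorem 5

Let $V$ be the least-squares solution, with residuals $r_i$. Let $\mathcal D$ be the set of training sets for which $V$ has rank $m$ and, among the examples with $r_i\ne0$ and $Vx_i\ne0$, the $x_i$ span $\mathbb R^d$ and the $r_i$ span $\mathbb R^m$.

This set is open. Outside it, either some $r_i$ or $Vx_i$ vanishes, or one of $V$, the input matrix and the residual matrix loses rank. These are semialgebraic conditions of codimension at least two. So $\mathcal D$ is connected and has full measure.

On $\mathcal D$, balance reads $E_l^\top\Sigma_lE_l=F_lB_lF_l^\top$, where
$$\Sigma_l=\sum_i\|F_{l-1}x_i\|^2r_ir_i^\top\succ0,\qquad B_l=\sum_i\|E_{l+1}^\top r_i\|^2x_ix_i^\top\succ0.$$
Comparing ranges gives $F_l=E_l^+V$, so $R_l=V^\top P_l^{-1}V$ for $1\le l<D$. Hence $(P_1,\dots,P_{D-1})$ is a critical point of
$$g=\sum_{l=1}^D\sum_i(r_i^\top P_lr_i)(x_i^\top R_{l-1}x_i).$$

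On a sublevel set of $g$, the terms $l=1,2,\dots$ successively bound $P_1,P_2,\dots$. The terms $l=D,D-1,\dots$ bound the inverses. So sublevel sets are compact.

Along a geodesic $P_l^{1/2}e^{tX_l}P_l^{1/2}$, each term is a nonnegative combination of exponentials. The term for the first $l$ with $X_l\ne0$ has positive second derivative. Thus $g$ has a unique critical point, which is nondegenerate. By the implicit function theorem, it is analytic in the data.

For $\Omega_l=E_l^+\Xi_l(E_l^+)^\top$, the torque (7) at a balanced point depends only on the data, the $P_l$ and the $\Xi_l$. For fixed $\Xi_l$ it is therefore analytic on $\mathcal D$, and it suffices to make it nonzero once.

Take $V$ of rank $m$ with no zero column, and $\Sigma\succ0$ not commuting with $VV^\top$. Use the $2md$ examples $(e_j,\,Ve_j\pm\Sigma^{1/2}e_a)$, padded with copies of $(0,0)$. This set lies in $\mathcal D$. Padding only rescales $A$ and $B$, so Appendix A.3 gives a nonzero torque. ∎

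### A.5 Proof of Theorem 6

**The reduced equation.** Let $p_a$ and $q_i$ be the eigenvalues of $UU^\top$ and $W^\top W$. By (5), the drift is the tangential projection of $(-\Gamma U,-W/2)$. In the eigenbasis of $UU^\top$,
$$\Gamma_{ab}=\Sigma_{ab}\sum_{i=1}^d\frac{p_a+q_i}{p_a+p_b+2q_i}.$$
Replace $(U,W)$ by $(d^{1/4}U,d^{-1/4}W)$, and put $\delta=1/d$ and $P=UU^\top=N^{-1}$. Tangent vectors have the form $(U\Xi,-\Xi W)$, and the projection is determined by
$$\delta\,U^\top U\,\Xi+\Xi\,WW^\top=\tfrac12WW^\top-U^\top(\delta\Gamma)U.\tag{8}$$
Only $m$ of the $q_i$ are nonzero, so
$$\delta\Gamma=(1-m\delta)P\mathcal L_P^{-1}(\Sigma)+\delta\operatorname{Tr}_2\big[K'\mathcal L_{K'}^{-1}(\Sigma\otimes I_m)\big].$$
Here $K'=\delta P\otimes I+I\otimes WW^\top$, and $\operatorname{Tr}_2$ traces out the second factor.

Equation (8) is equivariant under hidden rotations. It thus has the form $\dot U=G_\delta(N)U$, with $G_\delta$ smooth in $(N,\delta)$ up to $\delta=0$. Put $X=\mathcal L_N^{-1}(\Sigma)\succ0$. Then $G_0=\frac12I-PXM^{-1}$, and at $\delta=0$,
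$$\dot N=-N+\mathcal L_{M^{-1}}(X).\tag{9}$$

**Contraction.** Define $\|\Delta\|_M^2=\langle\Delta,\mathcal L_{M^{-1}}^{-1}\Delta\rangle$. Along (9),
$$\tfrac{d}{dt}\|N\|_M^2=1-2\|N\|_M^2,\qquad \tfrac d{dt}\log\det N=\operatorname{Tr}(M^{-1}P\Sigma P)-m.\tag{10}$$
The last expression tends to infinity as $N$ becomes singular. So each solution stays in a compact subset of the positive definite cone.

The derivative of $X$ in a direction $\Delta=\mathcal L_N(E)$ is $X'=-\mathcal L_N^{-1}\mathcal L_X(\Delta)$. Therefore
$$-\langle\Delta,X'\rangle=2\operatorname{Tr}(ENEX)+\operatorname{Tr}(E^2\Sigma)\ge0.$$
This inequality is familiar from semidefinite programming (Shida, Shindoh, and Kojima 1998). Integrating it along segments shows that the $\|\cdot\|_M$-distance between two solutions decays at least as fast as $e^{-t}$. Hence (9) has a unique equilibrium, which is linearly stable and attracts every solution. Its equations are (4).

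**A uniform absorbing set.** For $\delta>0$, let $Q=\delta U^\top U-WW^\top$ and $\sigma=\lambda_{\min}(\Sigma)$. Symmetrizing (8) gives $\dot Q=WW^\top-U^\top\Sigma U$. Using $UW=V$,
$$\|Q\|_F^2=\delta^2\|P\|_F^2+\|WW^\top\|_F^2-2\delta\operatorname{Tr}M,$$
$$\tfrac12\tfrac d{dt}\|Q\|_F^2=\operatorname{Tr}(\Sigma M+\delta M-\delta P^2\Sigma)-\|WW^\top\|_F^2\le2\operatorname{Tr}M-\sigma\|Q\|_F^2.$$
So solutions are global, and $WW^\top$ is eventually bounded independently of $d$.

Let $\gamma=\min\{\sigma,\lambda_{\min}(M)\}/4$ and $\delta\le\gamma$. For a top unit eigenvector $e$ of $Q$, put $u=\|Ue\|^2$ and $w=\|W^\top e\|^2$. From $WV^+U=I$ we get $uw\ge\lambda_{\min}(M)$.

If $\lambda_{\max}(Q)\ge-\gamma$, then $w\le\gamma+\delta u$. This forces $u>1$, so $e^\top\dot Qe\le w-\sigma u\le-\sigma/2$. Eventually, therefore, $Q\preceq-\gamma I$ and $WW^\top\succeq\gamma I$. Since $WW^\top$ has the spectrum of $MN$, every $N(t)$ enters a compact set independent of $d$.

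**Conclusion.** For small $\delta$, the stable equilibrium persists as $N_d\to N_*$ and attracts a fixed neighborhood exponentially. The flow (9) carries the absorbing set into that neighborhood in finite time, and so does every nearby flow.

Let $G=G_\delta(N_d)$. Then $GN_d^{-1}+N_d^{-1}G^\top=0$, so $e^{tG}$ is bounded on $\mathbb R$. Since $N(t)$ converges exponentially, $e^{-tG}U(t)$ has a limit $U_\infty$ with $U_\infty U_\infty^\top=N_d^{-1}$. Take $\Omega=U_\infty^{-1}GU_\infty$. By global convergence, $G=0$ exactly when a rest point exists. Theorem 4 finishes the proof. ∎

### A.6 A Normal Form, and Theorem 7(a) and (c)

For the solution of (4), put
$$T=N^{1/2}XN^{-1/2},\qquad S=\tfrac12N^{-1/2}\Sigma N^{-1/2},\qquad Y=\tfrac12N^{1/2}MN^{1/2}.$$
Then $T$ has positive real spectrum, and (4) becomes
$$T+T^\top=2S,\qquad TY+YT^\top=2Y^2.\tag{11}$$
The second equation says that $T=Y(I+\Xi)$ with $\Xi$ antisymmetric. Hence $\operatorname{Tr}Y=\operatorname{Tr}S$. Since $4SY$ is similar to $\Sigma M$, (3) gives
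$$R=\operatorname{Tr}S/\operatorname{Fid}(S,Y).$$

Conversely, every $T$ with distinct positive eigenvalues and $S\succ0$ arises in this way. Take $N^{1/2}$ to be the left polar factor of an eigenvector matrix of $T$, and put $Y^{-1}=2\int_0^\infty e^{-tT^\top}e^{-tT}dt$. Define $\Sigma$ and $M$ by the formulas above, and scale $N$ so that $\operatorname{Tr}\Sigma=1$.

**(a)** If $R=1$, then $NMN=\Sigma$, that is, $S=Y$. Then $Y$ commutes with $\Xi$, so $T$ is normal. Having real spectrum, it is symmetric. Thus $N$ commutes with $X$, and $\Sigma$ commutes with $M$ by (4). The converse follows from Theorems 4 and 6.

**(c)** At the minimizer, $\Sigma=NMN\succeq\lambda_{\min}(M)N^2$, so $\operatorname{Tr}N^{-1}\to\infty$.

By (10), $\|N_*\|_M^2=1/2$. It remains to show that no limit point $(N,X)$ of $(N_*,X_*)$ has singular $N$. Such a point satisfies (4) for the limiting covariance $\Sigma_0$.

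If $Nu=0$, then $u^\top\Sigma_0u=0$, so $\Sigma_0u=0$ and $NXu=0$. A nonzero $\ker N$ thus contains an eigenvector $u$ of $X$, with some eigenvalue $\xi$. From $0=u^\top Nu=2\xi u^\top M^{-1}u$ we get $\xi=0$. Since $X=\int_0^\infty e^{-tM^{-1}}Ne^{-tM^{-1}}dt$, all the vectors $e^{-tM^{-1}}u$ lie in $\ker N\subseteq\ker\Sigma_0$. Their span contains an eigenvector of $M$, a contradiction. ∎

### A.7 The Upper Bound in Theorem 7(b)

Scale so that $\operatorname{Tr}S=\operatorname{Tr}Y=1$. In a Schur basis, $T$ is twice the upper triangular part of $S$, minus the diagonal of $S$. Triangular truncation has norm $O(\log m)$ for the nuclear norm (Kwapień and Pełczyński 1970). Hence $n:=\lceil16\|T\|_*\rceil\lesssim\log m$.

Let $y_l=2^{-l}$. A subscript $l$ on a matrix denotes compression to the spectral subspace of $Y$ for $(y_l/2,y_l]$. Let $k_l$ be the dimension of this subspace. From $T=Y(I+\Xi)$,
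$$S_l=Y_l+\tfrac12(Y_l\Xi_l-\Xi_lY_l),\qquad\|\Xi_l\|_*\le2\|T_l\|_*/y_l.$$

Let $\mathcal K_1$ be spanned by the eigenvectors of $S_l$ with eigenvalue above $2ny_l$. Since $\operatorname{Tr}S_l\le k_ly_l$, its dimension is at most $k_l/(2n)$. Put $\mathcal K_{j+1}=\mathcal K_1+Y_l\mathcal K_j$, so that $\dim\mathcal K_n\le k_l/2$. Let $\Phi$ be the average of the projections onto $\mathcal K_1^\perp,\dots,\mathcal K_n^\perp$.

For this filtration $Y_l$ is block tridiagonal, while $\Phi$ is scalar on each block, with steps $1/n$. So $\|\Phi Y_l-Y_l\Phi\|\le2y_l/n$. Moreover $0\preceq\Phi\preceq I$, $\Phi\mathcal K_1=0$ and $\operatorname{Tr}\Phi\ge k_l/2$. Therefore
$$\operatorname{Tr}\min(S_l,2ny_l)\ge\operatorname{Tr}\Phi S_l\ge\tfrac14\operatorname{Tr}Y_l-2\|T_l\|_*/n.$$
Because $\sum_l\|T_l\|_*\le\|T\|_*$, the left sides sum to at least $1/8$.

Let $c(t)$ count the eigenvalues of $Y^{1/2}SY^{1/2}$ above $t^2$, so that $\operatorname{Fid}(S,Y)=\int_0^\infty c(t)\,dt$. By interlacing, $S_l$ has at most $c(t)$ eigenvalues above $2t^2/y_l$. Thus
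$$\frac18\le\sum_l\int_0^{\sqrt n\,y_l}\frac{4t}{y_l}\,c(t)\,dt\le8\sqrt n\operatorname{Fid}(S,Y),$$
and $R\le64\sqrt n$. ∎

### A.8 The Lower Bound in Theorem 7(b)

**Construction.** Fix an integer $\kappa\ge2$. Put $c=1/24$, $\beta_l=(48\kappa^3)^{1-l}$ and $\rho_l=\beta_l/\kappa$. We build step functions $v_\alpha$ on $[0,1]$ in levels $0,\dots,L$. Level $0$ is the constant $1$. Let $w_l$ be the sum of $v_\alpha^2$ over levels at most $l$.

At level $l\ge1$, partition $[0,1]$ into intervals, called *blocks*, on which all earlier functions are constant and $\int w_{l-1}=\beta_l$. In each block, let $I$ be the initial $1/\kappa$ fraction. Add one function, equal to $\pm\sqrt{cw_{l-1}}$ on the two halves of $I$ and zero elsewhere.

The next partition exists, because the $w_l$-masses of the two halves and of the rest of the block are multiples of $\beta_{l+1}$. The $v_\alpha$ are mutually orthogonal. The total mass is $\tau_l=\int w_l=(1+c/\kappa)^l$, and level $l$ has $\tau_{l-1}/\beta_l$ functions. Define
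$$\mathcal T_lg(t)=2\sum_{\text{levels}\,\le l}v_\alpha(t)\int_0^tv_\alpha g.$$

Let $T$ be the compression of $\mathcal T_L$ to the space $\mathcal V$ of functions constant on the blocks of level $L+1$. It is triangular with positive diagonal, so (11) has a solution $Y\succ0$. Its symmetric part is $S=\sum_lS^{(l)}$, where $S^{(l)}=\sum_{\text{level }l}v_\alpha v_\alpha^\top$. Thus $\operatorname{Tr}Y=\operatorname{Tr}S=\tau_L$.

Level $j$ contributes an operator of norm at most $2c\rho_j$, and compression costs at most $\beta_{L+1}$. Hence
$$\|(\mathcal T_l-T)g\|\lesssim\beta_l\kappa^{-3}\|g\|\qquad(g\in\mathcal V).\tag{12}$$

**An estimate on one block.** Fix a level $l\ge1$ and drop it from $\beta$ and $\rho$. Rescale a block unitarily to $[0,\beta]$, so that $I=[0,\rho]$. Let $\chi$ be $\pm1$ on the halves of $I$ and zero elsewhere. Then
$$\mathcal T_lg=2(a+\sqrt c\,\chi b),\qquad a'=g,\qquad b'=\sqrt c\,\chi g,\qquad b(0)=0.$$
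In particular $g\,\mathcal T_lg=(a^2+b^2)'$. Put $s=a(0)^2+a(\rho/2)^2+a(\rho)^2$. By Cauchy–Schwarz,
$$\langle v_\alpha,g\rangle^2=b(\rho)^2=c\,(2a(\rho/2)-a(0)-a(\rho))^2\le s/4.$$

Let the weight $\lambda$ start from zero, jump by one at each of $0$, $\rho/2$ and $\rho$, and have slope $1/\rho$ on $I$. On $[\rho,\beta]$, let it fall linearly from $4$ to $0$. Integration by parts gives
$$\int_0^\beta\lambda g\,\mathcal T_lg\le3b(\rho)^2-s-\frac1\rho\int_I(a^2+b^2)+\frac4{\beta-\rho}\int_\rho^\beta a^2.$$
On $I$ we have $(\mathcal T_lg)^2\le5(a^2+b^2)$, and elsewhere $\mathcal T_lg=2a$. Let $\mathcal I$ be the union of the intervals $I$. Summing over blocks and using (12), we obtain for $g\in\mathcal V$
$$\langle g,S^{(l)}g\rangle+\frac{\|1_{\mathcal I}Tg\|^2}{10\rho}+\langle\lambda g,Tg\rangle\le\frac4\beta\|Tg\|^2+O(\beta\kappa^{-3})\|g\|^2.\tag{13}$$

**Separating the levels.** Set $g=(I+T/\rho)^{-2}h$. Since $S\succeq0$, we have $\|g\|\le\|h\|$. Also
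$$\langle v_\alpha,h\rangle=\langle v_\alpha,g\rangle+\big\langle2v_\alpha/\rho+T^\top v_\alpha/\rho^2,\ Tg\big\rangle.$$
By orthogonality of the family, $T^\top v_\alpha$ is supported in the interval $I$ of $v_\alpha$. The compression of $\mathcal T_L$ to $I$ has norm $O(\rho)$, and $\|v_\alpha\|^2=c\rho$. So $\langle h,S^{(l)}h\rangle$ is at most a constant times the first two terms of (13).

The filter commutes with $T$, so the third term of (13) equals $\langle h,\Lambda Th\rangle$ for some $\Lambda\succeq0$. Average (13) over a random $h$ with second moment $Y$. By (11), the third term contributes $\operatorname{Tr}(\Lambda TY)=\operatorname{Tr}(\Lambda Y^2)\ge0$. Therefore
$$\langle Y,S^{(l)}\rangle\lesssim\frac{\beta_l}{\kappa^2}\Big(\mu_l+\frac{\tau_L}\kappa\Big),\tag{14}$$
where $\mu_l=\|\phi_l(T)Y^{1/2}\|_F^2$ and $\phi_l(z)=(z/\rho_l)(1+z/\rho_l)^{-2}$.

The contraction semigroup $e^{-tT}$ has a unitary dilation (Sz.-Nagy and Foias 1970). This gives
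$$\sum_l\|\phi_l(T)h\|^2\le\sup_{\omega\in\mathbb R}\sum_l|\phi_l(i\omega)|^2\,\|h\|^2\le3\|h\|^2,$$
so $\sum_l\mu_l\le3\tau_L$.

**Conclusion.** The trace of the square root is subadditive on positive semidefinite matrices. Also $\operatorname{Fid}(S^{(l)},Y)^2\le\operatorname{rank}(S^{(l)})\langle Y,S^{(l)}\rangle$. Apply (14) and Cauchy–Schwarz, with $\sum_l\tau_l\lesssim\kappa\tau_L$ and $\sum_l\sqrt{\tau_l}\lesssim\kappa\sqrt{\tau_L}$:
$$\operatorname{Fid}(S,Y)\lesssim\sqrt{\tau_L}+\frac1\kappa\sum_{l=1}^L\sqrt{\tau_l(\mu_l+\tau_L/\kappa)}\lesssim\sqrt{\tau_L}+\frac{\tau_L}{\sqrt\kappa}.$$
Choose the least $L$ with $\tau_L\ge\kappa$. Then $\operatorname{Tr}S/\operatorname{Fid}(S,Y)\gtrsim\sqrt\kappa$, while $\log\dim\mathcal V\lesssim\kappa\log^2\kappa$.

Given large $m$, we may thus take $\kappa$ of order $\log m/(\log\log m)^2$ with $\dim\mathcal V\le m$. Pad $T$ to dimension $m$ with small positive scalars. Then add a small positive diagonal matrix, so that $S\succ0$ and the eigenvalues are distinct. Both operations change the ratio arbitrarily little. By Appendix A.6, the result comes from an admissible pair $(\Sigma,M)$. ∎
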